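# Local descent globally solves average-case resonant physical design problems at the parameter-counting threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The response of a lossless reciprocal device with $k$ ports has $d=k(k+1)/2$ real degrees of freedom. I show that $(1+o(1))d$ design parameters are necessary and sufficient to prescribe this response in a typical multiple-scattering medium, and that they can be found in polynomial time. The physics matrix is drawn from the Cauchy ensemble, the standard random-matrix model of a chaotic cavity. For any fixed $\delta>0$ and $m\ge d/(1-\delta)$ parameters, I prove that (i) the design landscape has no traps, simultaneously for all smooth cost functions, up to stretched-exponential cutoffs on the resonance strength and on the gradient of the cost, and (ii) a gradient method with negative-curvature steps realizes any fixed target to stretched-exponential accuracy in $O(m^{3.1})$ iterations. The second result needs no non-resonance assumption and uses a vanishing tuning range. With $m\le(1-\delta)d$ parameters, even a fixed inverse-polynomial accuracy is unattainable.

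## I. Introduction

Many problems in wave engineering ask for a diagonal perturbation of a linear operator such that the resulting fields have prescribed properties [1, 2]. These problems are non-convex, yet local optimization often solves them. Trivedi [3] gave a rigorous explanation for a cost that depends on one overlap of one field. He showed that gradient descent converges if its trajectory is assumed to avoid resonances, and he left the resonant case open. In his analysis the design moves so little that the Green's function changes by a vanishing relative amount, and all the parameters serve to adjust a single number. A multiport device must instead have a prescribed response to every input, and its tunable elements are a scarce resource.

Dimension counting gives a lower bound on the number of elements [4]. Specially constructed interferometer meshes attain it [5, 6], and simulations suggest that generic layered circuits do too [7, 8]. For multiple-scattering cavities, Alhulaymi et al. [9], following Guo et al. [10], conjecture that the number of parameters needed for a function equals its codimension, and they test this numerically on routing problems. Counting alone does not show that real solutions exist or that they can be found. The usual argument for trap-free control landscapes [11] does not settle the matter either, since it assumes that the Jacobian is surjective.

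In this paper, I prove that the count is correct to leading order for control of the full response of a random lossless reciprocal medium, and that an efficient local algorithm attains it. I am not aware of an earlier proof of either statement. The overall strategy follows the Hessian descent of Subag [12] and of Montanari and Subag [13] for Gaussian polynomials: negative curvature is so likely at one point that it is present at all points. Here the response is a rational function with poles, and its Hessian is governed by a heavy-tailed Green's function. The main new ingredient is a large-deviation bound for this Hessian that tolerates strong resonances. The algorithm also borrows from inverse eigenvalue problems [14], from objective-first design [15], and from the freezing of saturated coordinates in discrepancy theory [16].

## II. Notation

The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius and nuclear norms $\|\cdot\|_F$ and $\|\cdot\|_*$. The entrywise product is $\odot$, and $\mathrm{Sym}_k$ is the space of real symmetric $k\times k$ matrices. Scalar functions act entrywise on vectors and spectrally on normal matrices, and $\operatorname{arccot}$ takes values in $(0,\pi)$. For an index set $I$, the symbols $x_I$ and $X_I$ denote the corresponding entries or rows. The $n\times n$ diagonal matrix $D_v$ has diagonal $v$, padded with zeros.

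A number $\delta\in(0,1/10]$ is fixed throughout. Constants $c,C>0$, including those implied by $O(\cdot)$, depend only on $\delta$. All statements are for sufficiently large problem size, and the exponents are not optimized. I use the scales
$$L=m^{1/100},\qquad s=\lceil L^2\sqrt m\,\rceil,\qquad \lambda_0=\frac{\sqrt m}{2L^2},\qquad \sigma=\frac1{m^{3/2}L^4},$$
so that $\sigma\lambda_0=1/(2mL^6)$.

## III. Summary of results

I begin with a multiport version of the physical systems of Ref. [3].

**Definition 1.** A *multiport system* with state size $n$, parameter size $m$ and $k$ ports is specified by a physics matrix $A\in\mathrm{Sym}_n$. The sites in $[m]$ are designable, those in $P=\{m+1,\dots,m+k\}$ are ports, and the rest are passive. Let $E\in\mathbb R^{n\times k}$ consist of the coordinate vectors of the ports. A *design* is a vector $\theta\in\mathbb R^m$ for which $A+D_\theta$ is invertible. Its Green's function, response and resonance strength are
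$$G(\theta)=(A+D_\theta)^{-1},\qquad R(\theta)=E^{\mathrm T}G(\theta)E,\qquad Q(\theta)=(1+\|\theta\|_\infty^2)(1+\|G(\theta)\|).$$

The response lies in a space of dimension $d=k(k+1)/2$. Its Cayley transform $(R-i)(R+i)^{-1}$ is the symmetric unitary scattering matrix of the device. For $k=1$, minimizing $f(R(\theta))$ is a design problem in the sense of Ref. [3].

**Problem 1.** Let $n=\max(3m,m+k)$ and draw $A$ from the Cauchy ensemble, whose density is proportional to $\det(I+A^2)^{-(n+1)/2}$. Given a cost $f:\mathrm{Sym}_k\to\mathbb R$, minimize $F(\theta)=f(R(\theta))$.

Equivalently, $U=(I+iA)(I-iA)^{-1}$ belongs to the circular orthogonal ensemble (COE), which models a lossless reciprocal chaotic cavity [17, 18]. Inverses and principal submatrices of Cauchy matrices are again Cauchy [17]. The law of the map $\theta\mapsto R(\theta)$ is therefore the same for every $n\ge m+k$, and the choice of $n$ is only a convenience. Typically $\|A^{-1}\|$ is of order $n$, whereas the average-case results of Ref. [3] require $\|A^{-1}\|=O(n^\gamma)$ with $\gamma<3/4$.

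The first result concerns the landscape of this problem.

**Theorem 1.** *Let $d\le(1-\delta)m$. With probability at least $1-e^{-m}$, the following holds for all $C^2$ costs $f$, all designs $\theta$ and all $J\subset[m]$ with $|J|\le m/L$. Suppose that $Q(\theta)\le e^{\sqrt L}$, and that $\|\nabla^2f\|\le e^{\sqrt L}\|\nabla f\|_F$ at $R(\theta)$. Then $F$, as a function of the coordinates outside $J$, satisfies*
$$\max\big\{\|\nabla F(\theta)\|,\,-\lambda_{\min}(\nabla^2F(\theta))\big\}\ \ge\ \frac{\|\nabla f(R(\theta))\|_F}{m^{1.1}\,Q(\theta)^2}.\tag{1}$$

For example, let $f$ be $\Lambda$-smooth and $\mu$-strongly convex. Then every local minimum of $F$ with $Q\le\exp(m^{1/200})$ satisfies
$$F(\theta)-\min f\le\frac{\Lambda^2}{2\mu}\exp(-2m^{1/200}).$$
The same holds under box constraints, provided at most $m^{0.99}$ of them are active.

Theorem 1 does not prevent a trajectory from approaching a sharp resonance, where progress would be slow. To avoid any assumption on the trajectory, I terminate the ports with a load determined by the target. The target is attained when the closed system has $k$ zero modes with independent port amplitudes.

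**Definition 2 (Closed system).** For $\phi\in\mathbb R^m$ and $\Psi\in\mathrm{Sym}_k$, put
$$\Phi=D_\phi+E\Psi E^{\mathrm T},\qquad U_\Phi=e^{i\Phi}Ue^{i\Phi}.$$
This matrix is symmetric and unitary. Hence $U_\Phi=e^{2i\Omega}$, where $\Omega=\sum_b\omega_bo_bo_b^{\mathrm T}$ has real orthonormal eigenvectors and $|\omega_1|\le\dots\le|\omega_n|\le\pi/2$. Define
$$X=[o_1,\dots,o_k],\qquad K=\sum_{b>k}\cot(\omega_b)\,o_bo_b^{\mathrm T},\qquad \ell=\Big(\sum_{a\le k}\sin^2\omega_a\Big)^{1/2}.$$
I call $\ell$ the *mismatch*. For $Y\in\mathrm{Sym}_k$, $\lambda>0$ and $v\in\mathbb R^m$, also define $W=XYX^{\mathrm T}$ and
$$h(v)=\operatorname{tr}(YX^{\mathrm T}D_vKD_vX),\qquad \|v\|_\lambda^2=\|v\|^2+\lambda^{-2}\|KD_vX\|_F^2+e^{L}\|X^{\mathrm T}D_vX\|_F^2 .$$

> **Algorithm 1** (Local descent on the mismatch).
>
> **Input:** $A$, a target $R^*\in\mathrm{Sym}_k$ and an accuracy $\varepsilon$.
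>
> Set $\Psi=\operatorname{arccot}(-R^*)$, $\tau=\varepsilon/[2m^6(1+\|R^*\|^2)]$ and $\phi=0$. While $\ell>\tau$:
>
> 1. Diagonalize $U_\Phi$, choosing the ordered eigenbasis uniformly at random if it is not unique. Set $Y=\operatorname{diag}(\sin\omega_a\cos\omega_a)_{a\le k}$ and $J=\{j:|\phi_j|\ge m^{-1/15}/2\}$. Let $g_j=W_{jj}$ for $j\in[m]\setminus J$, and $g_J=0$.
> 2. If $\|g\|_1>L^{-6}\|Y\|_*$, set $\phi\leftarrow\phi-g$.
> 3. Otherwise, find $\lambda=2^i\lambda_0\in[\lambda_0,e^L]$ and $v$ with $v_J=0$, $\|v\|_\lambda=1$ and $h(v)\ge\sigma\lambda\|Y\|_*$. Declare FAIL if there are none. Choose the sign of $v$ so that $\phi^{\mathrm T}v\le0$, and set $\phi\leftarrow\phi+\arctan(tv)$ with $t=\sqrt{\sigma\ell/(2\lambda)}$.
>
> **Output:** Add to $\phi$ a uniform random vector from the ball of radius $\tau$, and return $\theta=\tan\phi$.

Step 2 is a gradient step on $\ell^2/2$ with unit step size. Step 3 escapes saddles, and it amounts to at most $2L$ generalized eigenvalue problems for the forms $h$ and $\|\cdot\|_\lambda^2$.

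**Theorem 2.** *Let $d\le(1-\delta)m$. Fix $R^*\in\mathrm{Sym}_k$ with $\|R^*\|\le e^{\sqrt L}$, and fix $\varepsilon\in[e^{-\sqrt L},1]$. With probability $1-O(1/m)$, Algorithm 1 stops after $O(m^{3.1})$ iterations and returns a design with*
$$\|R(\theta)-R^*\|_F\le\varepsilon,\qquad \|\theta\|_\infty\le m^{-1/15}.\tag{2}$$

Taking $R^*=\operatorname{argmin}f$ solves Problem 1 globally, to this accuracy, for smooth strongly convex costs. It also solves the problem under any fixed box constraint $\|\theta\|_\infty\le\beta$ with $\beta>0$. The condition on $m$ cannot be improved to leading order.

**Theorem 3.** *Let $m\le(1-\delta)d$ and fix $R^*\in\mathrm{Sym}_k$. With probability at least $1-e^{-d}$, every design satisfies $\|R(\theta)-R^*\|_F>d^{-10/\delta}$.*

Theorems 1 and 2 both rest on the following property of the ensemble. Its part (c) says that a small gradient forces a direction of negative curvature.

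**Proposition 1.** *Let $d\le(1-\delta)m$. There is a constant $c_0>0$ such that, with probability at least $1-e^{-m}$, the following hold for every $\Phi$ in Definition 2 with $\|\Phi\|\le\pi$, and for every ordered eigenbasis.*

*(a) $\big||\omega_b|-\pi b/(2n)\big|\le s/n$ for all $b\in[n]$.*

*(b) Let $x$ be a real unit vector with $\|\sin(\Omega)x\|\le c_0$. Then $\|x_I\|\ge c_0$ for every $I\subset[m]$ with $|I|\ge0.6m$, and for $I=[n]\setminus[m]$.*

*(c) Suppose that $\|K\|\le e^{L/10}$, $Y\neq0$, $|J|\le m/L$ and $\sum_{j\in[m]\setminus J}|W_{jj}|\le L^{-6}\|Y\|_*$. Then there are $\lambda=2^i\lambda_0\in[\lambda_0,e^L]$ and $v\in\mathbb R^m$ with $v_J=0$, $\|v\|_\lambda=1$ and $h(v)\ge\sigma\lambda\|Y\|_*$.*

Sections IV A and IV B deduce Theorems 1 and 2 from this proposition. Section IV C proves the proposition, and Section IV D proves Theorem 3.

## IV. Detailed proofs

I use the following standard facts.

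- **(F1)** A COE matrix has the law of $\mathcal V^{\mathrm T}\mathcal V$ with $\mathcal V$ Haar unitary, so $U_\Phi$ is COE for each fixed $\Phi$. Its eigenbasis can be taken to be Haar orthogonal and independent of its eigenvalues $\zeta_a$. Their density is proportional to $\prod_{a<b}|\zeta_a-\zeta_b|$ [19].
- **(F2)** If $\psi$ is $\Lambda$-Lipschitz on $SO(p)$ in the Frobenius norm, then $\mathbb P(\psi\le\mathbb E\psi-t)\le\exp[-(p-2)t^2/(24\Lambda^2)]$ [20, Theorem 5.17].
- **(F3)** If $B_b$ are independent positive semidefinite $n\times n$ matrices with $\|B_b\|\le a$ and $\|\sum_b\mathbb EB_b\|\le a$, then $\mathbb P(\|\sum_bB_b\|\ge ta)\le n(e/t)^t$ for $t\ge e$ [21].
- **(F4)** For normal matrices, $\|\psi(B)-\psi(B')\|_F\le\operatorname{Lip}(\psi)\|B-B'\|_F$. For positive semidefinite matrices, $0\preceq B\odot B'\preceq(\max_jB_{jj})\|B'\|I$.

In Sections IV A–C, $d\le(1-\delta)m$, so that $n=3m$ and $k\le\sqrt{2m}$.

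### A. Absence of traps

The first two lemmas translate between the open and closed systems. In both, $\theta$ is a design, $\phi=\arctan\theta$ and $\Gamma=(\cos D_\phi)^{-1}$. Thus $\Gamma^2=I+D_\theta^2$.

**Lemma 1.** *For $x,y\in\mathbb R^n$, the equation $\sin(\Omega)x=\cos(\Omega)y$ holds if and only if*
$$\cos(\Phi)x+\sin(\Phi)y=G(\theta)\big[\Gamma(y-Ey_P)+E(\cos(\Psi)y_P-\sin(\Psi)x_P)\big].\tag{3}$$

*Proof.* The equation says that $e^{i\Omega}(x-iy)$ is real, that is, $U_\Phi(x-iy)=x+iy$. With $z=e^{i\Phi}(x-iy)$, this reads $Uz=\bar z$. By the definition of $U$, this holds exactly when $z=(I-iA)u$ for a real $u$. Comparing real and imaginary parts gives
$$u=\cos(\Phi)x+\sin(\Phi)y,\qquad Au=\cos(\Phi)y-\sin(\Phi)x .$$
Adding $D_\theta u$ to both sides of the second equation turns it into (3). $\square$

**Lemma 2.** *Let $\Psi=\operatorname{arccot}(-R(\theta))$, and write $G=G(\theta)$ and $Q=Q(\theta)$.*

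*(a) The kernel of $\sin\Omega$ has dimension $k$. There is a $k\times k$ matrix $Z$ with singular values in $[1,Q^2]$ such that $\Gamma GE$ and $XZ$ agree outside the port rows.*

*(b) $K=(I-XX^{\mathrm T})\tilde K(I-XX^{\mathrm T})$, where $\|\tilde K\|\le Q$ and $\tilde K$ agrees with $\Gamma G\Gamma-D_\theta$ on $[m]\times[m]$.*

*Proof.* (a) Put $y=0$ in (3). The port rows hold identically by the choice of $\Psi$. The other rows say that $x$ agrees there with $-\Gamma GE\sin(\Psi)x_P$. Hence $x\mapsto x_P$ maps the kernel bijectively onto $\mathbb R^k$, and $\|x\|\le Q\|x_P\|$ on the kernel. Take $Z=-(\sin(\Psi)X_P)^{-1}$, and note that $\|(\sin\Psi)^{-1}\|=(1+\|R\|^2)^{1/2}\le Q$.

(b) Define $\tilde Ky$ to vanish on the ports and to agree elsewhere with
$$\Gamma G[\Gamma(y-Ey_P)+E\cos(\Psi)y_P]-D_\theta y.$$
This matrix has the stated norm bound and block. If $X^{\mathrm T}y=0$, then $x=Ky$ solves $\sin(\Omega)x=\cos(\Omega)y$. By (a), subtracting a kernel vector gives a solution with $x_P=0$, and by (3) this solution is $\tilde Ky$. Therefore $Ky=(I-XX^{\mathrm T})\tilde Ky$. $\square$

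**Theorem 1 (Restated).** *On the event of Proposition 1, inequality (1) holds whenever $|J|\le m/L$, $Q\le e^{\sqrt L}$ and $\|\nabla^2f\|\le e^{\sqrt L}\|\nabla f\|_F$.*

*Proof.* Assume that $\nabla f\ne0$, since otherwise there is nothing to prove. Choose $\Psi$ and $Z$ as in Lemma 2 and put $Y=-Z\,\nabla f\,Z^{\mathrm T}$. Then $\|Y\|_*\ge\|\nabla f\|_F$.

For $v\in\mathbb R^m$, let $u_j=(1+\theta_j^2)v_j$, so that $D_u=\Gamma D_v\Gamma$. Differentiating the inverse in the direction $u$ gives
$$\partial_uR=-Z^{\mathrm T}X^{\mathrm T}D_vXZ,\qquad \partial_u^2R=2Z^{\mathrm T}X^{\mathrm T}D_v(\tilde K+D_\theta)D_vXZ .$$
In particular, $\partial F/\partial\theta_j=W_{jj}/(1+\theta_j^2)$.

Let $\rho=\sigma\lambda_0\|Y\|_*$. If $|W_{jj}|\ge\rho/(4Q)$ for some $j\in[m]\setminus J$, then $\|\nabla F\|\ge\rho/(4Q^2)$.

Otherwise Proposition 1(c) applies, because $\|K\|\le Q$. It gives $v$ with $v_J=0$, $\|v\|\le1$, $\|X^{\mathrm T}D_vX\|_F\le e^{-L/2}$ and $h(v)\ge\rho$. Lemma 2(b) yields $\|X^{\mathrm T}D_v(\tilde K-K)D_vX\|\le2Qe^{-L/2}$. Consequently,
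$$\partial_u^2F\le-2h(v)+2\sum_j|\theta_jW_{jj}|v_j^2+4Qe^{-L/2}\|Y\|_*+\|\nabla^2f\|Q^8e^{-L}.$$
The second term is at most $\rho/2$, and the last two are $o(\rho)$. Thus $\partial_u^2F\le-\rho$. Since $\|u\|\le Q$, it follows that $\lambda_{\min}(\nabla^2F)\le-\rho/Q^2$.

In both cases (1) follows from $\sigma\lambda_0/4\ge m^{-1.1}$. $\square$

### B. Convergence of local descent

The next lemma compares the progress made in one iteration with the distance travelled.

**Lemma 3.** *Suppose that $\|\phi\|_\infty\le1$ and $e^{-4\sqrt L}\le\ell\le1/2$. An iteration of Algorithm 1 that does not fail produces $\phi'$ and $\ell'$ with*
$$\ell'\le(1-\sigma^2/10)\ell,\qquad \|\phi'\|^2-\|\phi\|^2\le20mL^6(\ell-\ell'),\qquad\|\phi'-\phi\|\le\sqrt\ell .$$

*Proof.* The singular values of $(U_\Phi-I)/2$ are the numbers $|\sin\omega_b|$. By the variational principle,
$$\ell'=\min\big\{\tfrac12\|(U_{\Phi'}-I)X'\|_F:\ X'\in\mathbb R^{n\times k},\ X'^{\mathrm T}X'\succeq I\big\}.\tag{4}$$
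Also, $\ell\le1/2$ implies $\|Y\|_*\ge\ell/2$.

*Gradient step.* Keep $X$ fixed and consider the function
$$\phi'\mapsto\tfrac18\|(U_{\Phi'}-I)X\|_F^2=\tfrac14\big(k-\operatorname{Re}\operatorname{tr}X^{\mathrm T}U_{\Phi'}X\big).$$
At $\phi$, it has value $\ell^2/2$ and partial derivatives $W_{jj}$. Its second derivative along $v$ is
$$\tfrac14\operatorname{Re}\operatorname{tr}X^{\mathrm T}(D_v^2U_{\Phi'}+2D_vU_{\Phi'}D_v+U_{\Phi'}D_v^2)X\le\|v\|^2.$$
Therefore $\ell'^2\le\ell^2-\|g\|^2$, and in particular $\|g\|\le\ell$. The test in step 2 gives $\|g\|\ge\ell/(2L^6\sqrt m)$, so
$$\ell-\ell'\ge\frac{\|g\|^2}{2\ell}\ge\frac{\|g\|}{4L^6\sqrt m}\ge\frac{\ell}{8mL^{12}}.$$
Since $\|\phi'\|^2-\|\phi\|^2\le3\sqrt m\|g\|$, all three claims follow.

*Curvature step.* Let $\Delta=\arctan(tD_v)$, so that $U_{\Phi'}=e^{i\Delta}e^{2i\Omega}e^{i\Delta}$. For real $X'$,
$$\tfrac12\|(U_{\Phi'}-I)X'\|_F=\|\operatorname{Im}(e^{i\Omega}e^{i\Delta})X'\|_F=\|(\sin\Omega+t\cos(\Omega)D_v)\cos(\Delta)X'\|_F .$$
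Take $X'=(\cos\Delta)^{-1}(X-tKD_vX)$, which is allowed in (4) because $X^{\mathrm T}K=0$. Since $\sin(\Omega)K=\cos(\Omega)(I-XX^{\mathrm T})$, the matrix in the last norm equals
$$\sin(\Omega)X-t^2\cos(\Omega)D_vKD_vX+t\cos(\Omega)XX^{\mathrm T}D_vX .$$
The third term has norm at most $e^{-L/2}$. The squared norm of the first two together is at most
$$\ell^2-2t^2h(v)+t^4\lambda^2\le\ell^2-t^2\sigma\lambda\ell+t^4\lambda^2=(1-\sigma^2/4)\ell^2 .$$
Hence $\ell-\ell'\ge\sigma^2\ell/10=\sigma\lambda t^2/5\ge t^2/(10mL^6)$. Finally, $\phi^{\mathrm T}v\le0$ and $|\arctan a-a|\le|a|^3/3$ give $\|\phi'\|^2-\|\phi\|^2\le2t^2$, and $\|\phi'-\phi\|\le t\le\sqrt\ell$. $\square$

A small mismatch does not by itself give an accurate response, because a mode could be almost invisible from the ports. I exclude this by symmetry, using the following lemma.

**Lemma 4.** *Suppose that the $k$th largest singular value of $B\in\mathrm{Sym}_{2m}$ is at least $1$. Let $N$ be a uniformly random $2m\times k$ matrix with orthonormal columns. Then $\|(N^{\mathrm T}BN)^{-1}\|_F\le Cm^{5.5}$ with probability $1-O(1/m)$.*

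*Proof.* See the appendix.

**Theorem 2 (Restated).** *For fixed $R^*$ and $\varepsilon$ with $\|R^*\|\le e^{\sqrt L}$ and $e^{-\sqrt L}\le\varepsilon\le1$, Algorithm 1 returns a design satisfying (2) after $O(m^{3.1})$ iterations, with probability $1-O(1/m)$.*

*Proof. Termination.* Work on the event of Proposition 1. By part (a), the initial mismatch is at most $3\sqrt k\,s/n\le Cm^{-0.23}$. While the loop runs, $\ell>\tau\ge e^{-4\sqrt L}$, and hence $\|K\|\le\sqrt k/\ell\le e^{L/10}$.

Suppose that no iteration has failed so far. By Lemma 3, every step has length $o(m^{-1/15})$. A coordinate stops moving once it enters $J$, so $\|\phi\|_\infty\le0.6m^{-1/15}$. Summing the second inequality of Lemma 3 gives $\|\phi\|^2\le Cm^{0.83}$, and therefore
$$|J|\le Cm^{0.83+2/15}\le m/L.$$
By Proposition 1(c), the next iteration does not fail either. The loop thus ends after $O(\sigma^{-2}\sqrt L)\le O(m^{3.1})$ iterations.

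By (4), $\ell$ is $1$-Lipschitz in $\phi$. After the final perturbation, $\ell\le2\tau$ and $\|\theta\|_\infty\le m^{-1/15}$. The determinants of $A+D_{\tan\phi}$ and $U_\Phi-I$ are analytic in $\phi$ and almost surely nonzero at $\phi=0$. They are therefore almost surely nonzero at the output.

*Coupling to the ports.* At the output, let $B$ be the block of $\cot\Omega$ on the $2m$ non-designable sites. Set $B=0$ if there is no output. Collect the eigenvectors with $|\sin\omega_b|\le c_0$, and let $T$ be their restriction to these sites. By Proposition 1(b), all singular values of $T$ are at least $c_0$. Moreover, $B$ differs from $T\operatorname{diag}(\cot\omega_b)T^{\mathrm T}$ by a matrix of norm at most $1/c_0$. On the event of Proposition 1, the $k$th singular value of $B$ is thus at least
$$c_0^2|\cot\omega_k|-1/c_0\ge c/\tau .$$

Next, the unconditional law of $B$ is orthogonally invariant. Indeed, $U_\Phi=e^{iD_\phi}\hat Ue^{iD_\phi}$, where $\hat U$ is the COE matrix obtained at $\phi=0$. Conjugating $\hat U$ by an orthogonal matrix $\Xi$ acting on the non-designable sites preserves its law. Since $\Xi$ commutes with $D_v$ for all $v\in\mathbb R^m$, this replaces $(X,K)$ by $(\Xi X,\Xi K\Xi^{\mathrm T})$ and leaves $\ell$, $g$, $h$ and $\|\cdot\|_\lambda$ unchanged. The iterates are then unchanged, and $B$ is conjugated by $\Xi$.

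It follows that $M=E^{\mathrm T}\cot(\Omega)E$ has the law of $N^{\mathrm T}BN$, with $N$ as in Lemma 4 and independent of $B$. Hence $\|M^{-1}\|_F\le m^6\tau$ with probability $1-O(1/m)$.

*Accuracy.* Apply Lemma 1 with $y=Ey_P$ and $x=\cot(\Omega)y$. The port rows give
$$\cos(\Psi)M+\sin\Psi=R(\theta)\big(\cos\Psi-\sin(\Psi)M\big).$$
Since $R^*=-\cot\Psi$, this rearranges to
$$(R(\theta)-R^*)\big(\cos(\Psi)M^{-1}-\sin\Psi\big)=(\sin\Psi)^{-1}M^{-1}.$$
Put $a=\|(\sin\Psi)^{-1}\|=(1+\|R^*\|^2)^{1/2}$. The second factor on the left has smallest singular value at least $1/a-m^6\tau\ge1/(2a)$. Therefore $\|R(\theta)-R^*\|_F\le2a^2m^6\tau=\varepsilon$. $\square$

### C. Analysis of the random ensemble

I need two preliminary estimates. The first controls the spectrum. The second shows that the directions which leave the response unchanged to first order are spread over many sites.

**Lemma 5.** *For an $n\times n$ COE matrix $U$ and $t>0$:*

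*(a) $\mathbb P\big(\sum_{l=1}^n|\operatorname{tr}U^l|^2/l\ge t\big)\le n^ne^{-t/8}$.*

*(b) The probability that some $k$ eigenvalues are pairwise within distance $t$ is at most $n^n(nt)^{k(k-1)/2}$.*

**Lemma 6.** *Let $X$ consist of the first $k$ columns of a Haar orthogonal $n\times n$ matrix, and let $V_0=\{v\in\mathbb R^m:X^{\mathrm T}D_vX=0\}$. There is a constant $c_1>0$ for which the following holds with probability at least $1-e^{-cm^{3/2}}$. If $\Pi$ is the projector onto a subspace of codimension at most $c_1m$ in $V_0$, then $\Pi_{jj}\ge c_1$ for at least $0.6m$ indices $j$.*

Both lemmas are proved in the appendix. The next lemma is the main estimate. It concerns a single point of the landscape, and its failure probability is small enough for a union bound over all points.

**Lemma 7.** *Fix $Y\in\mathrm{Sym}_k$ with $\|Y\|_*=1$, a set $J\subset[m]$ with $|J|\le m/L$, and real numbers satisfying*
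$$e^L\ge|\kappa_{k+1}|\ge\dots\ge|\kappa_n|,\qquad|\kappa_s|\ge\lambda_0,\qquad|\kappa_b|\le n/b\ \text{ for }b\ge2s.\tag{5}$$
*Let $[o_1,\dots,o_n]$ be Haar orthogonal, $X=[o_1,\dots,o_k]$ and $K=\sum_{b>k}\kappa_bo_bo_b^{\mathrm T}$. Define $W$ and $h$ as before. Outside an event of probability $e^{-cm^{1.4}}$, the conditions*
$$X_I^{\mathrm T}X_I\succeq \frac{c_0^2}4I_k\ \text{ for all }I\subset[m]\text{ with }|I|\ge0.6m,\qquad\sum_{j\in[m]\setminus J}|W_{jj}|\le2L^{-6}\tag{6}$$
*imply that there are $\lambda\in[\lambda_0,\|K\|]$ and a unit vector $v\in\mathbb R^m$ with*
$$v_J=0,\qquad X^{\mathrm T}D_vX=0,\qquad\|KD_vX\|_F\le\lambda,\qquad h(v)\ge20\sigma\lambda .$$

*Proof. Step 1: removing the strongest resonances.* Let $q=\lfloor\sqrt m/L^2\rfloor$. The numbers $|\kappa_{k+2qi+1}|$ with $0\le i\le\lceil L\rceil$ lie in $[\lambda_0,e^L]$, so two consecutive ones have ratio at most $e$. Thus there is $r\in[k,k+2qL]$ such that $\lambda:=|\kappa_{r+1}|\ge\lambda_0$ and $|\kappa_b|\ge\lambda/e$ for $r<b\le r+2q$. At least $q$ of these $\kappa_b$ have the same sign.

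Condition on $o_1,\dots,o_r$, and assume (6) and the conclusion of Lemma 6. Let $\mathcal E$ be the orthogonal complement of these $r$ vectors. The restriction $K_0$ of $K$ to $\mathcal E$ is a Haar rotation of a fixed operator. By (5) and $s\lambda\ge m/2$,
$$\|K_0\|=\lambda,\qquad\|K_0\|_F^2\le Cs\lambda^2,\qquad\bar\kappa:=\frac{\|K_0\|_*}m\le\frac{C\lambda L^2\log m}{\sqrt m}.\tag{7}$$

Write $x_j^{\mathrm T}$ for the rows of $X$. Enlarge $J$ to $J'$ by adding every $j\in[m]$ with $x_j^{\mathrm T}|Y|x_j>L/m$ or $\|x_j\|^2>Lk/m$. Summed over all $j$, these two quantities give $1$ and $k$, so $|J'|\le3m/L$. Set
$$V=\{v\in\mathbb R^m:\ v_{J'}=0,\ \ o_b^{\mathrm T}D_vX=0\text{ for all }b\le r\}.$$
The codimension of $V$ in $V_0$ is at most $3m/L+2qLk=O(m/L)$. Let $\Pi$ be the projector onto $V$, regarded as a subspace of $\mathbb R^n$. By Lemma 6 and (6),
$$\Sigma:=\sum_j\Pi_{jj}x_jx_j^{\mathrm T}\succeq cI_k .$$

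For symmetric $B$, put $H(B)=\Pi(W\odot B)\Pi$. Its quadratic form on $V$ is $\operatorname{tr}(YX^{\mathrm T}D_vBD_vX)$. The columns of $D_vX$ lie in $\mathcal E$, so $H(B)$ depends only on the compression of $B$ to $\mathcal E$. In particular, $H(K_0)$ represents $h$ on $V$. Condition (6) gives $\|H(I)\|_*\le2L^{-6}$.

*Step 2: a Gaussian comparison matrix.* Let $g_b,g_b'$, $b\le q$, be independent standard Gaussian vectors in $\mathbb R^n$. Put $N=\sum_bg_bg_b'^{\mathrm T}$ and $S=(N+N^{\mathrm T})/2$. I claim that
$$\mathbb E\|H(S)\|_*\ge q/(4L).\tag{8}$$

Let $\hat X$ be $X$ with the rows outside $[m]\setminus J'$ set to zero. Define
$$W'=\hat X\Sigma^{-1}\operatorname{sgn}(Y)\Sigma^{-1}\hat X^{\mathrm T},\qquad T=W'\odot N .$$
Since $\mathbb EN_{jl}N_{j'l'}=q\,\delta_{jj'}\delta_{ll'}$,
$$\mathbb E\operatorname{tr}\big(H(S)T^{\mathrm T}\big)=\frac q2\sum_{j,l}W_{jl}W'_{jl}\big(\Pi_{jj}\Pi_{ll}+\Pi_{jl}^2\big).$$
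The terms with $\Pi_{jj}\Pi_{ll}$ sum to $\operatorname{tr}(Y\operatorname{sgn}Y)=1$. On the support of $W'$, we have $|W_{jl}|\le L/m$ and $|W'_{jl}|\le CLk/m$. Since $\sum_{j,l}\Pi_{jl}^2\le m$, the other terms sum to $O(L^2k/m)=o(1)$. The expectation is therefore at least $q/3$.

To bound $\|T\|$, write $T=\sum_bD_{g_b}W'D_{g_b'}$. The matrix Cauchy–Schwarz inequality gives
$$\|T\|\le C\Big\|\sum_bD_{g_b}\hat X\hat X^{\mathrm T}D_{g_b}\Big\|^{1/2}\Big\|\sum_bD_{g'_b}\hat X\hat X^{\mathrm T}D_{g'_b}\Big\|^{1/2}.$$
Except with superpolynomially small probability, all Gaussian entries are at most $\log m$ in absolute value. Condition on their absolute values. Each summand then has norm at most $\log^2m$. The mean of each sum over the signs is diagonal, with norm at most $(qLk/m)\log^2m\le\log^2m$. By (F3), $\|T\|\le C\log^4m\le L$ except with superpolynomially small probability.

The second moment of $\operatorname{tr}(H(S)T^{\mathrm T})$ is polynomially bounded, so the exceptional event contributes $o(1)$ to its mean. Hence $q/3\le L\,\mathbb E\|H(S)\|_*+o(1)$, which proves (8).

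*Step 3: transferring the bound to $K_0$.* For a symmetric operator $B$ on $\mathcal E$, let
$$\nu(B)=\mathbb E_\Xi\|H(\Xi B\Xi^{\mathrm T})\|_*,$$
where $\Xi$ is Haar orthogonal on $\mathcal E$. This is an orthogonally invariant seminorm, with $\nu(I)\le2L^{-6}$ and $\nu(K_0)=\mathbb E\|H(K_0)\|_*$.

For $1\le i\le q$, let $P_i$ project onto $i$ of the eigenvectors found in Step 1 whose eigenvalues have the same sign. Averaging $K_0$ over the orthogonal maps that commute with $P_i$ gives $(a-a')P_i+a'I$, where $|a|\ge\lambda/e$ and $|a'|\le\bar\kappa=o(\lambda)$. Averaging cannot increase $\nu$, so
$$\nu(P_i)\le\frac3\lambda\big(\nu(K_0)+2\bar\kappa L^{-6}\big).$$
By invariance, this bound holds for every projector of rank at most $q$.

Now $S=S_+-S_-$, where $S_\pm=\frac14\sum_b(g_b\pm g_b')(g_b\pm g'_b)^{\mathrm T}$. The compressions of $S_\pm$ to $\mathcal E$ are positive semidefinite, have rank at most $q$, have invariant laws, and have expected norm at most $Cm$. Each of them is its norm times a convex combination of projectors of rank at most $q$. Consequently,
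$$\mathbb E\|H(S)\|_*\le\frac{Cm}\lambda\big(\nu(K_0)+2\bar\kappa L^{-6}\big).$$
By (7), $\bar\kappa L^{-6}=o(\lambda q/(mL))$. Comparing with (8) gives $\nu(K_0)\ge c\lambda q/(mL)$.

The mean of $K_0$ is a multiple of the identity with norm at most $\bar\kappa$, so $|\mathbb E\operatorname{tr}H(K_0)|\le2\bar\kappa L^{-6}$. The sum $\psi$ of the positive eigenvalues of $H(K_0)$ equals $\frac12(\|H(K_0)\|_*+\operatorname{tr}H(K_0))$. It follows that
$$\mathbb E\psi\ge\frac{c\lambda q}{mL}.$$

*Step 4: concentration.* We have
$$\psi=\max_{0\preceq B\preceq\Pi}\operatorname{tr}\big((W\odot B)K_0\big).$$
Every such $B$ is supported on $[m]\setminus J'$. By (F4),
$$\pm\, W\odot B\preceq(\hat X|Y|\hat X^{\mathrm T})\odot B\preceq(L/m)I .$$
For orthogonal $\Xi$ and $\Xi'$, we also have $\|\Xi K_0\Xi^{\mathrm T}-\Xi'K_0\Xi'^{\mathrm T}\|_*\le2\|K_0\|_F\|\Xi-\Xi'\|_F$. Thus $\psi$ is $CL\lambda\sqrt s/m$-Lipschitz in the rotation that defines $K_0$. This rotation may be taken in the special orthogonal group without changing the law of $K_0$. By (F2),
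$$\mathbb P(\psi\le\mathbb E\psi/2)\le\exp\Big(-\frac{cmq^2}{L^4s}\Big)\le e^{-cm^{1.4}}.$$

Outside this event, the top unit eigenvector $v\in V$ of $H(K_0)$ satisfies
$$h(v)\ge\psi/m\ge c\lambda m^{-3/2}L^{-3}\ge20\sigma\lambda.$$
Finally, $\|KD_vX\|_F=\|K_0D_vX\|_F\le\lambda$. $\square$

**Proposition 1 (Restated).** *With probability at least $1-e^{-m}$, properties (a), (b) and (c) hold for all $\Phi$ with $\|\Phi\|\le\pi$ and all ordered eigenbases.*

*Proof.* Put $\eta=e^{-L}$. The matrices $\Phi$ form a ball in a space of dimension $m+d\le2m$. This ball has an $\eta$-net in operator norm with at most $e^{3mL}$ points. If $\Phi_0$ is the net point nearest to $\Phi$, then $\|U_\Phi-U_{\Phi_0}\|\le2\eta$. Hence each $|\sin\omega_b|$ changes by at most $\eta$, and each $|\omega_b|$ by at most $C\sqrt\eta$.

(a) By Lemma 5(a), all net points satisfy $\sum_{l\le n}|\operatorname{tr}U_{\Phi_0}^l|^2/l\le mL^2$, except with probability $e^{-mL^2/10}$. The Erdős–Turán inequality [22] states that the number of eigenvalues in an arc of length $2\pi\alpha$ differs from $n\alpha$ by at most
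$$C\Big(1+\sum_{l\le n}|\operatorname{tr}U_{\Phi_0}^l|/l\Big).$$
By Cauchy–Schwarz, this is at most $CL\sqrt{m\log m}=o(s)$. Applying it to arcs centred at $1$ proves (a) on the net with error $o(s/n)$, and hence proves (a) everywhere.

(b) Write $U=\mathcal V^{\mathrm T}\mathcal V$ and $z=e^{i\Phi}x$. Then
$$\|\sin(\Omega)x\|=\tfrac12\|Uz-\bar z\|=\|\operatorname{Im}\mathcal Vz\| .$$
Let $\mathcal Z_I$ be the real vector space of complex vectors that vanish on $I$ and are real on the passive sites. Its dimension is $n+m+k-2|I|$ if $I\subset[m]$, and $2m$ if $I=[n]\setminus[m]$. For the sets in (b), it is at most $n-m/10$.

If (b) fails, then $z$ lies within $c_0$ of some $\mathcal Z_I$. A point $z'$ of a fixed $c_0$-net of the unit sphere of $\mathcal Z_I$ then has $\|\operatorname{Im}\mathcal Vz'\|\le4c_0$. For fixed $z'$, the square of this norm has the $\mathrm{Beta}(n/2,n/2)$ law, so the probability is at most $(Cc_0)^n$. The total probability is at most
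$$2^{m+1}(3/c_0)^{n-m/10}(Cc_0)^n,$$
which is below $e^{-2m}$ for a small enough constant $c_0$.

(c) Individual eigenvectors are not stable under perturbation, so the net has to be enlarged. Assume (a) and (b), and normalize $\|Y\|_*=1$. Let $\omega_b^0$ and $O^0$ be the eigenvalues and the Haar eigenbasis at $\Phi_0$. By (a), there is $p\in[2s,4s)$ with $|\omega^0_{p+1}|-|\omega^0_p|\ge1/(2n)$. Take the first such $p$, which depends only on the spectrum at $\Phi_0$.

Let $\chi$ be the piecewise linear function of $|\omega|$ that falls from $1$ to $0$ across the middle third of this gap. Both $\chi$ and $(1-\chi)\cot\omega$ are $m^C$-Lipschitz functions of $e^{2i\omega}$. By (F4), the two matrices
$$\sum_{b\le p}o_bo_b^{\mathrm T}\qquad\text{and}\qquad\sum_{b>p}\cot(\omega_b)o_bo_b^{\mathrm T}$$
are within $m^C\eta$ of their counterparts at $\Phi_0$. In particular, $[o_1,\dots,o_p]$ is within $m^C\eta$ of the first $p$ columns of $O'=O^0(\Xi\oplus I)$, for some $\Xi$ in a fixed $\eta$-net of $O(p)$.

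For $k<b\le p$, let $\kappa_b$ be $\cot\omega_b$ rounded towards zero to a multiple of $\eta$. For $b>p$, let $\kappa_b=\cot\omega^0_b$. Part (a), the gap at $p$ and the bound $\|K\|\le e^{L/10}$ show that this sequence satisfies (5). Round $Y$ to a point $Y'$ in a fixed $\eta$-net of the nuclear-norm unit sphere. The matrices $X',K'$ built from $O'$ and $\kappa$ obey
$$\|X-X'\|_F+\|K-K'\|_F+\|Y-Y'\|_*\le m^Ce^{L/10}\eta .\tag{9}$$
By (b) and the hypothesis of (c), $X'$ and $Y'$ satisfy (6).

Now fix $\Phi_0$ and condition only on its spectrum. There are at most $e^{Cs^2L}\le e^{Cm^{1.05}}$ choices of $(\Xi,\kappa,Y',J)$ of the above form that satisfy (5). For each choice, $O'$ is Haar orthogonal by (F1). The implication in Lemma 7 therefore holds for all choices and all net points, except with probability $e^{-cm^{1.4}}$.

Take the resulting $v$ and $\lambda$. By (9), the original matrices satisfy
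$$\|X^{\mathrm T}D_vX\|_F\le e^{-L/2},\qquad\|KD_vX\|_F\le2\lambda,\qquad h(v)\ge19\sigma\lambda .$$
Choose $\lambda'=2^i\lambda_0\in[\lambda,2\lambda)$. Then $\lambda'\le e^L$, $\|v\|^2_{\lambda'}\le6$ and $h(v)\ge9\sigma\lambda'$. Rescaling $v$ proves (c). The three failure probabilities sum to less than $e^{-m}$. $\square$

### D. Problems below the threshold

**Theorem 3 (Restated).** *If $m\le(1-\delta)d$ and $R^*$ is fixed, then with probability at least $1-e^{-d}$ no design has $\|R(\theta)-R^*\|_F\le\varepsilon:=d^{-10/\delta}$.*

*Proof.* Suppose that such a design exists. Take $\phi=\arctan\theta$ and $\Psi=\operatorname{arccot}(-R(\theta))$. Lemma 2(a), which holds for all sizes, shows that $U_\Phi$ has the eigenvalue $1$ with multiplicity $k$.

Replace $\Psi$ by $\operatorname{arccot}(-R^*)$, and replace $\phi$ by a point of a fixed $\varepsilon$-grid with at most $(4/\varepsilon)^m$ points. By (F4), this changes $\Phi$ by at most $\varepsilon$ in operator norm. The matrix at that grid point therefore has $k$ eigenvalues pairwise within $4\varepsilon$.

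Each grid point gives a COE matrix, and $n\le3d$. By Lemma 5(b), the probability is at most
$$(4/\varepsilon)^m\,n^n\,(4n\varepsilon)^{d-k}\le(Cd^4)^d\,\varepsilon^{\delta d/2}=(C/d)^d\le e^{-d}.\qquad\square$$

## V. Conclusion and open problems

For a typical lossless reciprocal medium, accurate designs for a prescribed multiport response begin to exist at $m=(1+o(1))k(k+1)/2$, and they become computable in polynomial time at the same point. Resonances do not obstruct this. The strongest ones can be decoupled at the cost of $o(m)$ design directions, and the remaining ones supply the curvature needed to leave saddles.

Several questions remain. Algorithm 1 descends the mismatch and uses curvature information. I have not shown that plain gradient descent on $F$ keeps $Q$ polynomially bounded, which is what Theorem 1 would need to give a polynomial running time. The stretched-exponential cutoffs come from the union bound, so exact realizability of all targets in one medium is still open, as is the width of the transition around $m=d$. It would also be valuable to treat absorption, several frequencies and binary materials, where the invariance used here is not directly available.

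## Appendix: Proof of lemmas

**Proof of Lemma 4.** Write $N=Z(Z^{\mathrm T}Z)^{-1/2}$, where $Z=[z,Z']$ is a $2m\times k$ standard Gaussian matrix. Put $M=Z^{\mathrm T}BZ$. Since $B$ has rank at least $k$, both $M$ and $Z'^{\mathrm T}BZ'$ are almost surely invertible. The Schur complement formula gives
$$1/(M^{-1})_{11}=z^{\mathrm T}B'z,\qquad B'=B-BZ'(Z'^{\mathrm T}BZ')^{-1}Z'^{\mathrm T}B .$$
The matrix $B'$ is independent of $z$. It differs from $B$ by rank at most $k-1$, so it has an eigenvalue of absolute value at least $1$.

A standard Gaussian $\xi$ satisfies $\sup_a\mathbb P(|\xi^2-a|\le t)\le C\sqrt t$. Conditioning on the other coordinates of $z$ in an eigenbasis of $B'$ gives
$$\mathbb P\big(|(M^{-1})_{11}|\ge m^4\big)\le C/m^2.$$
The law of $M$ is orthogonally invariant, so the same bound holds for $u^{\mathrm T}M^{-1}u$ with any fixed unit vector $u$. Apply it to the vectors $e_a$ and $(e_a\pm e_b)/\sqrt2$. Except with probability $Ck^2/m^2=O(1/m)$, all entries of $M^{-1}$ are at most $m^4$ in absolute value. Also $\|Z\|^2\le Cm$ except with exponentially small probability. Hence
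$$\|(N^{\mathrm T}BN)^{-1}\|_F\le\|Z\|^2\|M^{-1}\|_F\le Cm^{5.5}.\qquad\square$$

**Proof of Lemma 5.** Let $\Delta=\prod_{a<b}|\zeta_a-\zeta_b|$. For independent uniform points on the circle, $\mathbb E\log\Delta=0$, so $\mathbb E\Delta\ge1$. The COE eigenvalue density relative to uniform measure is therefore at most $\Delta$.

Put $\rho=1-1/n$. For $|\zeta|=1$,
$$|1-\rho\zeta|^2=(1-\rho)^2+\rho|1-\zeta|^2,$$
so $|1-\zeta|\le\rho^{-1/2}|1-\rho\zeta|$. Apply this to each $\zeta_a\bar\zeta_b$ with $a\ne b$, and add and subtract the diagonal terms. This gives
$$2\log\Delta\le\sum_{a,b}\log|1-\rho\zeta_a\bar\zeta_b|+n\log n+\frac n2\le2n\log n-\sum_{l\ge1}\frac{\rho^l}l|\operatorname{tr}U^l|^2 .$$
Since $\rho^l\ge1/4$ for $l\le n$, part (a) follows.

For a pair within distance $t$, use instead $|1-\zeta_a\bar\zeta_b|\le nt\,|1-\rho\zeta_a\bar\zeta_b|$. On the event in (b), this gives $2\log\Delta\le2n\log n+k(k-1)\log(nt)$, which proves (b). $\square$

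**Proof of Lemma 6.** Let $\Pi^0$ be the projector onto $V_0$. It suffices to show that
$$\sum_{j\in[m]\setminus I}\Pi^0_{jj}\ge2c_1m\quad\text{for all }I\subset[m]\text{ with }|I|=\lfloor0.6m\rfloor .\tag{10}$$
Indeed, passing from $\Pi^0$ to $\Pi$ lowers this sum by at most $c_1m$. If fewer than $0.6m$ indices had $\Pi_{jj}\ge c_1$, a set $I$ containing them would contradict (10).

If $d\le0.3m$, the sum in (10) is at least $m-d-|I|\ge0.1m$. Assume therefore that $d>0.3m$, so that $k\ge c\sqrt m$. Write $X=Z(Z^{\mathrm T}Z)^{-1/2}$, where $Z$ has independent standard Gaussian rows $z_j^{\mathrm T}$. Then $V_0$ is the kernel of the map
$$\mathcal Av=\sum_{j\le m}v_ja_j,\qquad a_j=z_jz_j^{\mathrm T}/k\in\mathrm{Sym}_k.$$

Fix $I$, put $I_2=[m]\setminus I$, and choose $I_1\subset I$ of size $\min(|I|,\lfloor0.9d\rfloor)$. Then $|I_1|+|I_2|-d\ge\delta m$. Call an index $j$ *bad* if $\|a_j\|_F>2$, or if $j\in I_1$ and $a_j$ lies within $1/100$ of the span of the earlier $a_l$ with $l\in I_1$.

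Given the earlier rows, each index is bad with probability at most $e^{-ck}$. To see this, let $\mathcal P$ project onto the orthogonal complement of that span, which has dimension at least $d/10$. For a uniform unit vector $u\in\mathbb R^k$ and $B\in\mathrm{Sym}_k$,
$$\mathbb E(u^{\mathrm T}Bu)^2\ge\frac{2\|B\|_F^2}{k(k+2)}.$$
Summing over an orthonormal basis of the range of $\mathcal P$ gives $\mathbb E\|\mathcal P(uu^{\mathrm T})\|_F^2\ge1/20$. The function $\|\mathcal P(uu^{\mathrm T})\|_F$ is at most $1$, so its mean is also at least $1/20$. It is $2$-Lipschitz, so by concentration on the sphere it exceeds $1/40$ except with probability $e^{-ck}$. Likewise $\|z_j\|^2/k\in[1/2,2]$ except with probability $e^{-ck}$.

It follows that at most $\delta m/8$ indices are bad, except with probability $2^me^{-ck\delta m/8}\le e^{-cm^{3/2}}$. Delete the bad indices.

The remaining columns in $I_1$ have singular values whose product is at least $100^{-m}$ and whose squares sum to at most $4m$. Hence at most $\delta m/8$ of these singular values lie below a small enough constant $c$. For the remaining columns in $I_2$, at most $\delta m/8$ singular values exceed $\sqrt{32/\delta}$. Thus there are subspaces $V_i\subset\mathbb R^{I_i}$, of total codimension at most $3\delta m/8$, such that $\|\mathcal Av_1\|_F\ge c\|v_1\|$ on $V_1$ and $\|\mathcal Av_2\|_F\le C\|v_2\|$ on $V_2$.

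The space $V_0\cap(V_1\oplus V_2)$ has dimension at least $\delta m/2$. Every $v=v_1+v_2$ in it satisfies $\mathcal Av_1=-\mathcal Av_2$, and hence $\|v_2\|\ge c\|v\|$. Summing $\|v_2\|^2$ over an orthonormal basis of this space proves (10) for the chosen $I$. A union bound over the at most $2^m$ sets $I$ completes the proof. $\square$
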